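# Conditional Subgradient Optimization with Sparse Solutions — Faster Rates and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to logarithmic factors, how many subgradient evaluations a deterministic method needs to minimize a convex function over the unit simplex in $\Re^n$ when some optimal solution has at most $s$ positive components. Regularity is measured in the $\ell_1$-norm, and no growth or nondegeneracy condition is imposed. Firstly, we construct a method which combines conditional subgradients with a maximum entropy rule. Up to logarithmic factors, its error after $T$ evaluations is $O(\sqrt s/T)$ for Lipschitz functions and $O(s/T^3)$ for functions with Lipschitz gradients. The optimal rates without sparsity are $1/\sqrt T$ and $1/T^2$. Secondly, we prove lower bounds which match the new rates up to logarithmic factors when $s\le T\le cn$, for every Hölder exponent of the gradient. In the Lipschitz case the lower bound also holds for randomized methods, already on matrix games. The results concern the number of evaluations: the auxiliary programs of the method have polynomial size for fixed $s$, but grow exponentially with $s$.

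**Keywords:** *Convex Programming, Nonsmooth Optimization, Conditional Subgradients, Oracle Complexity, Sparsity, Matrix Games.*

## 1 Introduction and motivation

The worst-case limits of subgradient methods have been known since the work of Nemirovsky and Yudin (1983). On a simplex of high dimension, their mirror descent method has an error of order $1/\sqrt T$ after $T$ evaluations. For smooth functions, accelerated methods attain $1/T^2$ (e.g., Nesterov, 2005). Both rates are optimal up to logarithmic factors (see also Guzmán and Nemirovski, 2015).

Larsson et al. (1996) proposed speeding up subgradient methods by means of *conditional subgradients*, which take the feasible set into account. In their experiments with matrix games, the gain increased as the optimal strategies came closer to being pure. This raises the question of whether a program with a sparse optimal solution is inherently easier to solve. We show that it is, and determine by how much.

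Let $n\ge2$, let $X=\{x\in\Re^n\mid \sum_jx_j=1;\ x\ge0\}$, and let $f:\Re^n\mapsto\Re$ be convex. We study

[P]
$$f^*=\min_{x\in X}f(x).$$

For $1\le s\le n$, let $X_s$ be the set of points of $X$ with at most $s$ positive components, and let $f_s=\min_{x\in X_s}f(x)$. A method learns about $f$ only through *evaluations*, each of which returns $f(x)$ and a vector $\gamma(x)$. We assume that, for known constants $H>0$ and $\beta\in[0,1]$,

$$0\le f(y)-f(x)-\gamma(x)^T(y-x)\le H\|y-x\|_1^{1+\beta},\qquad x,y\in X. \tag{1}$$

The left inequality says that $\gamma(x)$ is a conditional subgradient. Condition (1) holds with $\beta=0$ for subgradients bounded by $H/2$ in the $\ell_\infty$-norm. It holds with exponent $\beta$ for gradients satisfying $\|\nabla f(x)-\nabla f(y)\|_\infty\le H\|x-y\|_1^\beta$. Throughout, $c$ and $C$ denote positive absolute constants.

**Example 1** (A game with a pure optimal strategy). Let $f(x)=\max_ia_i^Tx$ with $a_i\in[-1,1]^n$, and suppose that $f^*=f_1$. Start with $J=\{1,\dots,n\}$. In each iteration, let $x$ be uniform on $J$, let $\gamma$ be a maximizing row, and delete every $j$ with $\gamma_j>\gamma^Tx-\varepsilon$. The optimal column is retained unless $f(x)\le f^*+\varepsilon$. Whenever some column is retained, at least a fraction $\varepsilon/2$ of $J$ is deleted. An $\varepsilon$-optimal strategy is therefore found within $1+2\varepsilon^{-1}\ln n$ iterations, whereas the bound for mirror descent is of order $\varepsilon^{-2}\ln n$. □

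This is a variant of the halving argument (e.g., Littlestone, 1988). On a grid in $X_s$ it requires about $s/\varepsilon$ evaluations, which turns out not to be optimal. Our main result (Corollary 2) is that, for programs with $f^*=f_s$, the optimal deterministic number of evaluations is

$$\min\left\{\,n,\quad \left(\frac H\varepsilon\right)^{\frac2{1+3\beta}},\quad \left(\frac{s^{(1+\beta)/2}H}{\varepsilon}\right)^{\frac1{1+2\beta}}\right\}, \tag{2}$$

up to factors polynomial in $\ln(nH/\varepsilon)$. The first two terms are classical. The third equals $\sqrt s\,H/\varepsilon$ for $\beta=0$ and $(sH/\varepsilon)^{1/3}$ for $\beta=1$. It is smaller than the classical bound precisely when $s$ is smaller than that bound and $n$ is large enough.

Earlier fast rates under sparsity typically rely on further assumptions, such as restricted strong convexity (Agarwal et al., 2012b), or quadratic growth and strict complementarity (Garber, 2020). With stochastic subgradients, sparsity alone does not improve the rate $1/\sqrt T$ (Agarwal et al., 2012a). A rate close to $1/T$ is possible on the $\ell_1$-ball for functions which are Lipschitz in the *Euclidean* norm (Guzmán, 2015, and Martínez-Rubio et al., 2026), but that Lipschitz constant may be $\sqrt n$ times larger than ours. For matrix games, about $\varepsilon^{-2/3}$ products with the matrix and its transpose suffice (Karmarkar et al., 2026; see also Kornowski and Shamir, 2024). Such products give more information than the single row supplied by an evaluation of $f$. Closest in spirit to Section 2 is the work of Hanneke et al. (2021) on online learning of binary classes by votes of hypotheses. We are not aware of earlier upper or lower bounds corresponding to the third term of (2).

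Section 2 develops a rule for locating a sparse point from cutting planes. In Section 3 this rule is combined with conditional subgradients to solve [P]. Section 4 contains the lower bounds and the application to matrix games, and Section 5 discusses the results.

## 2 Localization of a sparse point

### 2.1 Preliminaries

A deep cut through the mean of a set of candidates may remove many of them by a small margin, or a few by a large margin. Counting candidates registers little progress in the second case. However, a large margin can be detected from a small random sample of coordinates, and a small sample has little entropy. We therefore measure progress by the entropies of samples of several sizes. The sampling is Maurey's empirical method (see Pisier, 1981), and the weighting of the scales follows chaining (Dudley, 1967). Multiscale entropies have been used for other purposes by Bubeck et al. (2018).

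For distributions on a finite set, let $\operatorname{Ent}(P)=-\sum_yP(y)\ln P(y)$ and $D(P'\|P)=\sum_yP'(y)\ln(P'(y)/P(y))$.

Fix $\rho\in(0,2]$, and define the grid
$$U=\{u\in X_s\mid qu\text{ is integral}\},\qquad q=\lceil2s/\rho\rceil .$$
Rounding the positive components up or down, while preserving their sum, shows that every point of $X_s$ is within $\ell_1$-distance $s/q\le\rho/2$ of $U$. Let $K$ be the least integer with $2^{-K}\le\rho/8$, and put
$$\lambda=\lceil8\ln(48/\rho)\rceil,\qquad r_k=\lambda4^k,\quad k=0,\dots,K.$$

Given a distribution $\mu$ on $U$, draw $u$ from $\mu$, and then draw $r_k$ independent indices from the probability vector $u$. Let $\hat u\in X_s$ be the vector of their relative frequencies, and let $P_k\mu$ be the distribution of $\hat u$. The map $P_k$ is linear. For a nonempty set $V\subseteq U$, the *entropy center* problem is the concave program

[EC]
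$$\Phi^*(V)=\max\left\{\Phi(\mu)\stackrel{\rm def}{=}\sum_{k=0}^K2^{-k}\operatorname{Ent}(P_k\mu)\ \middle|\ \mu\text{ is a distribution on }V\right\}.$$

The *center* of $V$ is $z(V)=\sum_u\mu(u)u\in X$, where $\mu$ solves [EC].

The next two propositions are standard in form (cf. Csiszár, 1975).

**Proposition 1** (Entropy gap). *If $\mu$ solves* [EC] *and $\mu'$ is a distribution on $V$, then*
$$\Phi(\mu)-\Phi(\mu')\ge\sum_{k=0}^K2^{-k}D(P_k\mu'\|P_k\mu).$$

**Proof.** For $0<t<1$ and $P^t=(1-t)P+tP'$,
$$\operatorname{Ent}(P^t)=(1-t)\operatorname{Ent}(P)+t\operatorname{Ent}(P')+(1-t)D(P\|P^t)+tD(P'\|P^t).$$
With $\mu^t=(1-t)\mu+t\mu'$, the optimality of $\mu$ therefore gives
$$\Phi(\mu)\ge\Phi(\mu^t)\ge(1-t)\Phi(\mu)+t\Phi(\mu')+t\sum_k2^{-k}D(P_k\mu'\|P_k\mu^t).$$
Rearrange, divide by $t$, and let $t\to0$, using the lower semi-continuity of $D$. □

**Proposition 2** (Divergence from one event). *For every event $E$, $D(P'\|P)\ge\frac12P(E)-P'(E)$.*

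**Proof.** Jensen's inequality gives $D(P'\|P)\ge\mathbb E_{P'}\xi-\ln\mathbb E_Pe^\xi$ for every function $\xi$. Take $\xi=-\ln2$ on $E$ and $\xi=0$ elsewhere, and use $-\ln(1-t)\ge t$. □

### 2.2 Method analysis

Given a vector $g$ with $\|g\|_\infty\le1$, a *cut* replaces $V$ by

$$V^+=\{u\in V\mid g^T(z(V)-u)\ge\rho/2\}. \tag{3}$$

**Lemma 1** (Range of the potential). *For every distribution $\mu$ on $U$,*
$$0\le\Phi(\mu)\le\min\{14\sqrt{\lambda s},\ 32\lambda/\rho\}\cdot\ln n .$$

**Proof.** The vector $\hat u$ is determined by a list of $r_k$ indices. It is also determined by a list of $s$ pairs, each consisting of an index and its positive count, with repeated pairs allowed. Hence
$$\operatorname{Ent}(P_k\mu)\le\min\{r_k\ln n,\ s\ln(nr_k)\}.$$
The first estimate, together with $2^K<16/\rho$, yields the bound $32\lambda\rho^{-1}\ln n$.

For the other bound, note that $2^{-k}=\sqrt{\lambda/r_k}$. The terms with $r_k\le s$ are at most $\sqrt{\lambda r_k}\ln n$, so they sum to at most $2\sqrt{\lambda s}\ln n$. For each $j\ge0$, at most one $r_k$ lies in $(4^js,4^{j+1}s]$. Since $2\le n$ and $s\le n$, the remaining terms sum to at most
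$$\sqrt{\lambda s}\sum_{j\ge0}2^{-j}\bigl(2\ln n+(j+1)\ln4\bigr)\le12\sqrt{\lambda s}\ln n .\qquad\square$$

**Lemma 2** (Progress of a cut). *If $V^+\ne\emptyset$, then $\Phi^*(V^+)\le\Phi^*(V)-\rho/8$.*

**Proof.** Let $\mu$ and $\mu'$ solve [EC] for $V$ and $V^+$, respectively. Define the affine function
$$\varphi(u)=g^T(u-z(V))+\rho/2.$$
Its mean under $\mu$ is $\rho/2$, and $\varphi\le0$ on $V^+$. Since $V^+\neq\emptyset$ and $\|g\|_\infty\le1$, we have $\varphi\le2$ on $X$.

Every real number $t\le2$ satisfies
$$t\le2^{-K}+\sum_{k=0}^K2^{-k}\,\mathbf 1\{t>2^{-k}\}.$$
Indeed, if $k\le K$ is the least index with $t>2^{-k}$, then the right-hand side is $2^{1-k}\ge t$. Put $p_k=\mu\{u\mid\varphi(u)>2^{-k}\}$. Taking $t=\varphi(u)$ and averaging, we obtain

$$\sum_{k=0}^K2^{-k}p_k\ge\frac\rho2-\frac\rho8=\frac{3\rho}8. \tag{4}$$

Fix $k$. Given $u$, the number $g^T\hat u$ is an average of $r_k$ independent variables in $[-1,1]$ with mean $g^Tu$. By Hoeffding's (1963) inequality, a deviation of at least $2^{-k-1}$ in a specified direction has probability at most
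$$\exp(-r_k4^{-k}/8)=e^{-\lambda/8}\le\theta\stackrel{\rm def}{=}\rho/48.$$
The event $E_k=\{\varphi(\hat u)>2^{-k-1}\}$ thus has probability at least $p_k-\theta$ under $P_k\mu$, and at most $\theta$ under $P_k\mu'$. By Proposition 2,
$$D(P_k\mu'\|P_k\mu)\ge\tfrac12p_k-\tfrac32\theta .$$
Proposition 1 and (4) now give $\Phi(\mu)-\Phi(\mu')\ge3\rho/16-3\theta=\rho/8$. □

**Theorem 1** (Number of cuts). *Start from $V=U$ and perform cuts (3), where each $g$ may depend on the current center. Then at most*
$$Q(\rho)=\frac{336\sqrt{s\ln(48/\rho)}\,\ln n}{\rho}$$
*cuts can leave $V$ nonempty. Moreover, $V$ remains nonempty as long as one point $u^*\in X_s$ satisfies $g^T(z(V)-u^*)\ge\rho$ in every cut.*

**Proof.** The first statement follows from Lemmata 1 and 2, since $\lambda\le9\ln(48/\rho)$. For the second, a point of $U$ within distance $\rho/2$ of $u^*$ survives every cut. □

The program [EC] has at most $(nq)^s$ variables, and its objective has at most $\sum_k(nr_k)^s$ terms. Its size is therefore polynomial in $n$ and $1/\rho$ when $s$ is fixed.

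## 3 The sparse conditional subgradient method

### 3.1 Preliminaries

Theorem 1 requires cuts which are deep relative to the norm of $g$. A subgradient with a large component normal to $X$ need not give such a cut. We remove this component by adding a normal vector, as in the surrogate inequalities of Larsson et al. (1996, Section 2.2).

Let $N_X(w)=\{\nu\mid\nu^T(u-w)\le0,\ \forall u\in X\}$. For $z\in X$, $\gamma\in\Re^n$ and $\rho>0$, consider the direction finding problem

[DP]
$$\min\{\gamma^Tw\mid w\in X;\ \|w-z\|_1\le\rho\}.$$

**Lemma 3** (Deep cuts from conditional subgradients). *Let $w$ solve* [DP]. *There is a $\nu\in N_X(w)$ such that $\gamma^X=\gamma+\nu$ satisfies*

$$(\gamma^X)^T(z-w)=\rho\|\gamma^X\|_\infty. \tag{5}$$

*If $u\in X$ and $\gamma^Tu<\gamma^Tw$, then $\gamma^X\ne0$, and $g=\gamma^X/\|\gamma^X\|_\infty$ satisfies $g^T(z-u)>\rho$.*

**Proof.** The feasible set of [DP] is the intersection of two polyhedra. The optimality conditions hence give a $\nu\in N_X(w)$ such that $w$ minimizes $(\gamma+\nu)^Tv$ over the ball $\|v-z\|_1\le\rho$. This is (5). Further,
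$$(\gamma^X)^T(w-u)\ge\gamma^T(w-u)>0.$$
Thus $\gamma^X\neq0$, and adding (5) proves the claim. □

### 3.2 Method analysis

The method works in stages, each of which halves a bound on $f(x)-f_s$. Its use of a target level and convex combinations follows accelerated level methods (cf. Lan, 2015).

A stage has parameters $\varepsilon>0$, $\tau\in(0,1]$ and $\rho>0$. It starts from a point $x\in X$ with known value and from $V=U$, and repeats the following steps.

1. Let $z=z(V)$ and $y=(1-\tau)x+\tau z$. Evaluate $f$ at $y$, and let $\ell(v)=f(y)+\gamma(y)^T(v-y)$. Solve [DP] with $\gamma=\gamma(y)$, obtaining $w$ and $\gamma^X$.
2. *(Descent step.)* If $\ell(w)\le f(x)-\varepsilon$, replace $x$ by $(1-\tau)x+\tau w$ and evaluate $f$ there.
3. *(Null step.)* Otherwise, end the stage if $\gamma^X=0$. If $\gamma^X\ne0$, perform the cut (3) with $g=\gamma^X/\|\gamma^X\|_\infty$.

The stage also ends when $V$ becomes empty, or when $\lceil2/\tau\rceil$ descent steps have been made. If $\rho>2$, then (5) forces $\gamma^X=0$. In that case no cut is ever made, $V$ is not needed, and $z$ may be any point of $X$.

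**Lemma 4** (Effect of a stage). *Suppose that (1) holds and that $H\tau^\beta\rho^{1+\beta}\le\varepsilon/2$. If a stage starts with $f(x)\le f_s+2\varepsilon$, then it ends with $f(x)\le f_s+\varepsilon$.*

**Proof.** The stage is finite by Theorem 1. In a descent step, the new point $x^+$ satisfies $\|x^+-y\|_1\le\tau\rho$. By (1),
$$f(x^+)\le(1-\tau)\ell(x)+\tau\ell(w)+H(\tau\rho)^{1+\beta}\le f(x)-\tau\varepsilon/2 .$$

Suppose that the stage ends with $f(x)>f_s+\varepsilon$. Then this inequality held throughout the stage. Choose $u^*\in X_s$ with $f(u^*)=f_s$. In every null step,
$$\ell(u^*)\le f_s<f(x)-\varepsilon<\ell(w).$$
By Lemma 3, $\gamma^X\ne0$ and $g^T(z-u^*)>\rho$. By Theorem 1, $V$ never became empty. The stage therefore made $\lceil2/\tau\rceil$ descent steps. These reduced $f(x)$ by at least $\varepsilon$, which is a contradiction. □

**Theorem 2** (Complexity of the method). *Let (1) hold, let $s$ and $0<\varepsilon\le H$ be given, and put*
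$$A=\ln(2n)\sqrt{s\ln(4H/\varepsilon)}.$$
*With the parameters specified below, the method finds an $x\in X$ with $f(x)\le f_s+\varepsilon$ using at most*
$$C\left(\frac{A^{1+\beta}H}{\varepsilon}\right)^{\frac1{1+2\beta}}$$
*evaluations, all at points of $X$. In particular, $x$ is $\varepsilon$-optimal if* [P] *has an optimal solution in $X_s$.*

**Proof.** Evaluate $f$ at any point of $X$, and let $x$ minimize the resulting linearization over $X$. By (1), $f(x)\le f^*+4H\le f_s+4H$.

Let $\varepsilon_j=2^j\varepsilon$, and let $J$ be the largest index with $\varepsilon_J<4H$. For $j=J,J-1,\dots,0$, run a stage with the parameters
$$\varepsilon_j,\qquad\tau_j=\left(\frac{\varepsilon_j}{4HA^{1+\beta}}\right)^{\frac1{1+2\beta}},\qquad\rho_j=A\tau_j .$$
Since $A\ge1$, we have $\tau_j\le1$. Also, $H\tau_j^\beta\rho_j^{1+\beta}=\varepsilon_j/4$ and $2\varepsilon_J\ge4H$. Lemma 4 applies to each stage in turn, and the last one ends with $f(x)\le f_s+\varepsilon$.

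To count the evaluations, observe that
$$\rho_j=\left(\frac{A^\beta\varepsilon_j}{4H}\right)^{\frac1{1+2\beta}}\ge\frac{\varepsilon}{4H}.$$
Hence $\ln(48/\rho_j)\le4\ln(4H/\varepsilon)$. When $\rho_j\le2$, this gives $Q(\rho_j)\le672A/\rho_j=672/\tau_j$. Stage $j$ thus makes at most $672/\tau_j+1$ null steps and $\lceil2/\tau_j\rceil$ descent steps. The numbers $1/\tau_j$ decrease geometrically in $j$, with ratio at most $2^{-1/3}$. The total number of evaluations is therefore $O(1/\tau_0)$. □

If $s$ is unknown, a given budget of evaluations can be divided among the choices $s=1,2,4,\dots,n$, and the best result retained. This costs one further logarithmic factor.

**Corollary 1** (Optimal solutions on low-dimensional faces). *Let $Y$ be the convex hull of $n$ given points, with diameter $R$ in some norm, and let (1) hold on $Y$ in that norm. If $f$ attains its minimum over $Y$ on a face of dimension less than $s$, then Theorem 2 applies to this minimization, with $H$ replaced by $H(R/2)^{1+\beta}$.*

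**Proof.** Let the points be the columns of a matrix $W$. For $x,y\in X$ we have $\|W(x-y)\|\le(R/2)\|x-y\|_1$, so $x\mapsto f(Wx)$ satisfies (1) with the stated constant. By Carathéodory's theorem, it has a minimizer over $X$ which belongs to $X_s$. □

## 4 Lower bounds

### 4.1 Preliminaries

The hard instances consist of disjoint blocks of variables, one of which supports a sparse optimal solution. Each evaluation reveals information about essentially one constraint in one block, and a block cannot be ruled out until all its constraints are known.

We use two published facts.

(a) There is an absolute integer $C_1$ such that, for every $m$, some $m\times C_1m$ matrix $G$ with entries $\pm1$ satisfies $\|G^Ty\|_1\ge m\|y\|_2$ for all $y\in\Re^m$ (Schechtman, 1981; see also Litvak et al., 2005).

(b) There is an absolute constant $C_2$ with the following property. For every matrix $G$ with $m$ rows, at most $m$ columns and entries in $[-1,1]$, and every $w$ with $\|w\|_\infty\le1$, some sign vector $w'$ satisfies $\|G(w-w')\|_\infty\le C_2\sqrt m$ (Spencer, 1985, combined with Lovász et al., 1986).

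**Lemma 5** (A block). *There is an absolute constant $C_0\ge1$ such that the following holds for all positive integers $s$ and $p$. There is a $\pm1$ matrix $B$ with $M\in[sp/C_0,\,sp]$ rows and at most $s2^p$ columns such that, for every $\sigma\in\{\pm1\}^M$, some probability vector $u$ with at most $s$ positive components satisfies*
$$\sigma_i(Bu)_i\ge\Delta\stackrel{\rm def}{=}\frac1{C_0\sqrt s},\qquad i=1,\dots,M.$$

**Proof.** We first find an $m\times s'$ sign matrix $G$, with $s/C_0\le m\le s'\le s$, such that for every $\sigma\in\{\pm1\}^m$ some sign vector $w$ satisfies $\sigma_i(Gw)_i\ge\sqrt m$ for all $i$.

Repeat the columns of the matrix in (a) until $\|G^Ty\|_1\ge(C_2+1)m\|y\|_2$. There are then $s'=C_3m$ columns, for an absolute integer $C_3$. By comparison of support functions, $G[-1,1]^{s'}$ contains the Euclidean ball of radius $(C_2+1)m$. The polytope
$$\{w\in[-1,1]^{s'}\mid Gw=(C_2+1)\sqrt m\,\sigma\}$$
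is thus nonempty. Any of its extreme points has at most $m$ components different from $\pm1$, and rounding these by (b) gives the required sign vector. If $s\ge C_3$, take $m=\lfloor s/C_3\rfloor$. Otherwise take the $1\times1$ matrix $G=(1)$. In both cases $C_0=2C_3$ is sufficient.

Now let the columns of $B$ be the Kronecker products $G_j\otimes\xi$, where $G_j$ is a column of $G$ and $\xi\in\{\pm1\}^p$. Then $M=mp$. Split $\sigma$ into vectors $\sigma^1,\dots,\sigma^p\in\{\pm1\}^m$, and choose corresponding sign vectors $w^1,\dots,w^p$. Let $u$ be uniform on the $s'$ columns $G_j\otimes(w^1_j,\dots,w^p_j)$. Each margin is then at least $\sqrt m/s'\ge\Delta$. □

We also need a local smoothing of the maximum, in the manner of Guzmán and Nemirovski (2015).

**Lemma 6** (Local smoothing). *Let $d\ge3$, $\delta>0$ and $\kappa=1+1/\ln d$. For $h\in\Re^d$, define*
$$\psi(h)=\max\left\{\pi^Th-\tfrac\delta2\|\pi\|_\kappa^2\ \middle|\ \textstyle\sum_i\pi_i=1;\ \pi\ge0\right\}.$$
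*Then $\psi$ is convex and differentiable, $\nabla\psi(h)$ is the maximizing $\pi$, and*
$$\|\nabla\psi(h)-\nabla\psi(h')\|_1\le\frac{e^2\ln d}{\delta}\|h-h'\|_\infty.$$
*Further, $\psi(h)\ge\max_jh_j-\delta/2$, and $\pi_i=0$ whenever $h_i<\max_jh_j-\delta$.*

**Proof.** For $1<\kappa\le2$, the function $\frac12\|\cdot\|_\kappa^2$ is $(\kappa-1)$-strongly convex in the $\ell_\kappa$-norm (Ball et al., 1994). Here $\|\cdot\|_\kappa\ge e^{-1}\|\cdot\|_1$. The statements about the gradient follow by conjugacy. The lower bound follows by choosing $\pi$ to be a unit vector.

The partial derivatives of $\frac\delta2\|\pi\|_\kappa^2$ lie in $[0,\delta]$ on the simplex. If $\pi_i>0$, the optimality conditions therefore give $h_i\ge h_j-\delta$ for every $j$. □

### 4.2 Deterministic methods

**Theorem 3** (Lower bound for every Hölder exponent). *Let $s$, $p$ and $T$ be positive integers with $sp\le T$ and $n\ge C2^pT$. Consider a deterministic method which makes at most $T$ evaluations, anywhere in $\Re^n$, and returns a point $\bar x\in X$. There is a differentiable convex function $f$ which satisfies (1) with $\gamma=\nabla f$, has a minimizer in $X_s$, and gives*
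$$f(\bar x)-f^*\ge cH\,\frac{(p\sqrt s)^{1+\beta}}{T^{1+2\beta}\ln^\beta(T+2)} .$$

**Proof.** Take $B$, $M$ and $\Delta$ from Lemma 5, and let $L=\lceil32(T+1)/M\rceil$. Since $M\le T$, we have $L\le65T/M$, and hence $Ls2^p\le n$ if $C\ge65C_0$.

Divide the $n$ coordinates into $L$ blocks, each indexed by the columns of $B$. Columns are repeated in the last block to use up any remaining coordinates. Let $e_b\in\Re^n$ be the indicator vector of block $b$. Let $B_{bi}\in\Re^n$ equal row $i$ of $B$ on that block and zero elsewhere. We call the vectors $\Delta e_b\pm B_{bi}$ *signed rows*, and the vectors $\Delta e_b$ *block rows*. Their entries lie in $[-2,2]$. Every $x\in X$ satisfies

$$\max_b\Delta e_b^Tx\ge\eta\stackrel{\rm def}{=}\frac\Delta L\ge\frac{p\sqrt s}{65C_0^2T}. \tag{6}$$

We construct $f$ while the method runs. We may assume that exactly $T$ points $x^1,\dots,x^T$ are evaluated, and we write $x^{T+1}=\bar x$. Put $\delta=\eta/(4(T+1))$, and take $\psi$ from Lemma 6 with $d=T+2$.

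Keep a pool which initially contains all the signed rows. When $x^t$ is presented, choose a vector $a_t$ in the pool which maximizes $a^Tx^t$. If it is a signed row, remove both signed rows with the same pair $(b,i)$. If these were the last signed rows of block $b$, insert the block row $\Delta e_b$, which is never removed. Define
$$h_0(x)=0,\qquad h_t(x)=a_t^Tx-2t\delta,\qquad F(x)=\psi\bigl(h_0(x),\dots,h_{T+1}(x)\bigr).$$
Let $F_t$ be defined like $F$, but with $\pi$ restricted to the components $0,\dots,t$. The evaluation at $x^t$ is answered with the value and gradient of $F_t$.

*The answers are consistent with $F$.* An inserted block row is the average of the two rows just removed, so the convex hull of the pool never grows. Hence $h_{t'}(x^t)\le h_t(x^t)-2\delta$ for all $t'>t$. By Lemma 6, $F=F_t$ in a neighbourhood of $x^t$.

*The function $F$ has a sparse minimizer.* Since $T+1<LM$, the block row of some block $b^*$ is never inserted. The chosen vectors from this block have the form $\Delta e_{b^*}-\sigma_iB_{b^*i}$, with distinct indices $i$. Lemma 5 gives a point $u\in X_s$, supported on this block, with $a_t^Tu\le0$ for every $t$. Then $h_t(u)\le-2\delta$ for $t\ge1$, and Lemma 6 gives $F(u)=-\delta/2$. Since $F\ge h_0-\delta/2=-\delta/2$ everywhere, $u$ minimizes $F$.

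*The returned point has a large error.* Every block row belongs to the convex hull of the pool at all times. By (6), $a_{T+1}^T\bar x\ge\eta$. Consequently,
$$F(\bar x)-F(u)\ge h_{T+1}(\bar x)\ge\eta/2.$$

Finally, Lemma 6 and $\|a_t\|_\infty\le2$ give, for $x\ne y$,
$$\|\nabla F(x)-\nabla F(y)\|_\infty\le4\min\left\{1,\frac{e^2\ln d}\delta\|x-y\|_1\right\}\le H_0\|x-y\|_1^\beta,$$
where $H_0=4(e^2\ln d/\delta)^\beta$. This number is fixed in advance, so all answers may be multiplied by $H/H_0$. The function $f=(H/H_0)F$ satisfies (1), and its error is at least $H\eta/(2H_0)$. Substituting $\delta$ and using (6) completes the proof. □

**Corollary 2** (Optimal complexity). *Let $0<\varepsilon\le H$. Consider the programs* [P] *which satisfy (1) and have an optimal solution in $X_s$. The least number of evaluations with which a deterministic method can guarantee accuracy $\varepsilon$ on this class equals (2), up to factors polynomial in $\ln(nH/\varepsilon)$.*

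**Proof.** At least one evaluation is needed, since the class contains all linear functions. Suppose that $T$ evaluations suffice and that $T\le n/(2C)$. Theorem 3, with $p=1$ and with $\min\{s,T\}$ in place of $s$, gives
$$\varepsilon\ge cH\,\frac{\min\{s,T\}^{(1+\beta)/2}}{T^{1+2\beta}\ln^\beta(T+2)}.$$
Solving for $T$ in the two cases $s\le T$ and $s>T$ proves the lower bound.

The third term of (2) is attained by Theorem 2. The two classical terms can be obtained from the same stages, as follows.

For the second term, choose $\rho_j=(\varepsilon_j/(4H))^{1/(1+3\beta)}$ and $\tau_j=\rho_j^2$. By Lemmata 1 and 2, a stage makes $O(\lambda\rho_j^{-2}\ln n)$ cuts.

For the first term, choose $\tau_j=1$ and $\rho_j=(\varepsilon_j/(4H))^{1/(1+\beta)}$. Let $V$ instead be the polytope of points $v\in X$ with $g^T(z-v)\ge0$ for all cuts made, and let $z$ be its centroid. Each cut removes at least a fraction $1/e$ of the volume (Grünbaum, 1960). As long as $f(x)>f_s+\varepsilon_j$, Lemma 3 shows that $V$ contains $u^*+\frac12\rho_j(X-u^*)$. The stage may thus be ended when the relative volume falls below $(\rho_j/2)^{n-1}$, which takes $O(n\ln(2/\rho_j))$ cuts. □

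### 4.3 Matrix games and randomized methods

Let $f(x)=\max_ia_i^Tx$, with $a_i\in[-1,1]^n$, and let an evaluation return $f(x)$ and one maximizing row. Then (1) holds with $\beta=0$ and $H=2$.

**Theorem 4** (Lower bound for randomized methods). *Let $s$, $p$, $T$ and $n$ be as in Theorem 3. For every randomized method with at most $T$ evaluations, there is a game of this form, with an optimal strategy in $X_s$ and a fixed rule for breaking ties, on which the error is at least $cp\sqrt s/T$ with probability at least $1/2$.*

**Proof.** Use the blocks from the proof of Theorem 3. Choose signs $\sigma_{bi}$ and a block $b^*$, independently and uniformly. Let the rows of the game be

- the zero row,
- the signed rows $\Delta e_b-\sigma_{bi}B_{bi}$, for all $b$ and $i$,
- the block rows $\Delta e_b$, for $b\ne b^*$.

By Lemma 5, the value is zero, and it is attained at a point of $X_s$ supported on block $b^*$.

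To evaluate $f$ at $x$, list the zero row and all possible signed rows and block rows in decreasing order of their values at $x$. Ties are resolved by a fixed order in which signed rows come first. Test the rows in turn, and return the first one which is present in the game. We disclose the outcomes of all tests to the method, and treat its output $\bar x$ as evaluation number $T+1$.

A test which discloses a new sign ends the evaluation with conditional probability $1/2$. The total number $S$ of disclosed signs therefore satisfies $\mathbb ES\le2(T+1)\le LM/16$. By Markov's inequality, $S\ge LM/4$ has probability at most $1/4$.

For each $i$, at least one of the rows $\Delta e_b\pm B_{bi}$ precedes $\Delta e_b$ in the list. A block row is thus tested only after all $M$ signs of its block have been disclosed. If $S<LM/4$, then fewer than $L/4$ distinct block rows are tested.

Until the block row of $b^*$ is tested, the run coincides with the run in which all block rows are present. That run is independent of $b^*$. Hence $b^*$ is among the first $\lfloor L/4\rfloor$ blocks whose block rows are tested with probability at most $1/4$.

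With probability at least $1/2$, then, no block row is ever found absent. By (6), this implies $f(\bar x)\ge\eta$. Averaging yields one fixed game for which the same probability bound holds. Dividing its entries by two completes the proof. □

Take $p=\lfloor\frac12\log_2n\rfloor$, and let $T$ be a small constant multiple of $p\sqrt s/\varepsilon$. Theorems 2 and 4 then show that, for $s\le c/\varepsilon^2$ and $\varepsilon\ge n^{-1/5}$, the number of evaluations needed for these games lies between
$$c\,\frac{\sqrt s\,\ln n}{\varepsilon}\qquad\text{and}\qquad C\,\frac{\sqrt{s\ln(1/\varepsilon)}\,\ln n}{\varepsilon}.$$
This holds both for deterministic methods and for randomized methods with success probability $2/3$. In this range, the dependence on $n$ is therefore also optimal.

## 5 Conclusion and Discussion

The existence of a sparse optimal solution changes the optimal rate of first-order methods on the simplex, without any growth condition. For $s\le T\le cn$, the optimal deterministic error is $Hs^{(1+\beta)/2}/T^{1+2\beta}$, up to logarithmic factors. This gives a worst-case counterpart to the observation of Larsson et al. (1996) about nearly pure strategies. We make no claim that their subgradient projection method attains this rate.

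The main open question is computational. The program [EC] grows exponentially with $s$, and we do not know whether the improved rates can be attained with work polynomial in both $n$ and $s$. It also remains to close the logarithmic gaps, in particular the factor $\sqrt{\ln(1/\varepsilon)}$ in Section 4.3, and to extend the lower bound for $\beta>0$ to randomized methods.
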